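\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\def\tto{\rightrightarrows}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\square}
\def\R{\mathbb R}
\def\ox{\bar{x}}
\def\ord{\mathop{\rm ord}\nolimits}
\def\cl{\mathop{\rm cl}\nolimits^*}
\def\spn{\mathop{\rm span}\nolimits}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Transfinite Closures in the Intersection Rule for\\ Generalized Polyhedral Convex Sets}\\[2ex]
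\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} The normal cone to the intersection of two generalized polyhedral convex sets (GPCS) is the sum of their normal cones when one of the sets is polyhedral. In this paper we determine what remains of this rule in real Banach spaces when that assumption is dropped. The {\em order} of the rule is the number of times that weak$^*$ limits of bounded nets must be adjoined to the sum to obtain the whole normal cone. For an infinite cardinal $\kappa$, we prove that the orders occurring in spaces of density at most $\kappa$ are exactly the ordinals below $\kappa^+$ that are not limit ordinals of countable cofinality. All of them occur for pairs of closed subspaces of $\ell_1(\kappa)$. For a fixed nonpolyhedral GPCS, the rule holds with every other GPCS exactly, up to norm closure, or with order at most one if and only if the subspace parallel to the set is finite-dimensional, reflexive, or quasi-reflexive, respectively. With the help of a theorem of Ostrovskii, we also list the orders occurring in each weakly Lindel\"of determined space. The lower bounds carry over to sum rules, chain rules, and optimal value functions.}

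\section{Introduction}\label{Sect_1}

A generalized polyhedral convex set (GPCS) is the intersection of a polyhedral convex set (PCS) with a closed affine subspace; see~\cite{bs}. Luan, Yao, and Yen~\cite[Theorem~4.10]{lyy} proved that the intersection rule
\begin{equation}\label{exact}
N(\ox;Q_1\cap Q_2)=N(\ox;Q_1)+N(\ox;Q_2)
\end{equation}
needs no qualification condition if $Q_1$ is a PCS and $Q_2$ is a GPCS. Luan, Nam, Thieu, and Yen~\cite{lnty} gave another proof and derived from~\eqref{exact} a calculus for coderivatives, subdifferentials, and optimal value functions. Each of their rules requires all the data but one to be polyhedral. They asked which results on PCS remain true for GPCS, and showed that the separation theorem of Ng and Song does not. Further differences between the two classes are described in~\cite{lny}.

For two arbitrary GPCS, formula~\eqref{exact} becomes true once its right-hand side is replaced by its weak$^*$ closure. This closure involves unbounded nets, whereas limiting arguments in optimization usually need sequences or bounded nets. In reflexive spaces there is no difficulty, and sequential rules are available for all proper lower semicontinuous convex functions~\cite{thibault}. Since a GPCS is so simple, one might expect bounded nets to suffice for GPCS in every Banach space, perhaps after repeating the passage to the limit several times. We call the number of repetitions required the {\em order} of the rule.

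Our first goal is to show that no ordinal bounds this order, and to find all its values. Theorem~\ref{spectrum} identifies the orders in Banach spaces of density at most $\kappa$, for infinite $\kappa$, as the ordinals below $\kappa^+$ other than the limit ordinals of countable cofinality. The same holds for $m\geq2$ sets, even if every proper subfamily is required to satisfy the exact rule. The basic example is explicit. Among the continuous functions on an interval of ordinals, impose the equations $x(\xi)=x(\xi+1)$ for even $\xi$ to get one set, and for odd $\xi$ to get the other. Transfinite induction shows that the common solutions are constant, and the order reflects the length of this induction.

Our second goal is to decide which rule is available for a given set or a given space. Theorem~\ref{fixed} shows that, for a GPCS which is not a PCS, the exact rule, the rule with norm closure, and the rule of order at most one are governed by the subspace parallel to the set. If the last of these fails for some second set, then every countable successor order occurs. Theorem~\ref{space} shows that there are just four possible sets of orders in weakly Lindel\"of determined spaces, a class containing all separable and all weakly compactly generated Banach spaces.

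The closest earlier work concerns iterated weak$^*$ derived sets of {\em arbitrary} linear subspaces of a dual space, a subject that goes back to Mazurkiewicz and Banach; see the survey~\cite{ost01}. McGehee~\cite{mcgehee} and Sarason~\cite{sarason} constructed subspaces of arbitrarily high countable order in classical spaces. Ostrovskii~\cite{ost87} obtained every countable successor order in the dual of every separable non-quasi-reflexive space, and refinements appear in~\cite{ost11,silber}. Those results concern countable orders and do not require the subspace to be a sum of two weak$^*$ closed subspaces, as~\eqref{exact} does. Our upper bounds adapt classical arguments of that theory, and Section~\ref{Sect_4} uses Ostrovskii's theorem. The construction in Section~\ref{Sect_3} is independent of it. We know of no earlier determination of the uncountable orders, even for arbitrary subspaces.

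The rest of the paper has four parts. Section~\ref{Sect_2} defines the order and bounds it from above. Section~\ref{Sect_3} constructs GPCS of every admissible order, and Section~\ref{Sect_4} treats a given set and a given space. The last section applies the results to generalized differentiation.

\section{The Order of the Intersection Rule for Generalized Polyhedral Convex Sets}\label{Sect_2}

Throughout, $X$ and $Y$ are real Banach spaces, and $B$ is the closed unit ball of the dual space at hand. The norm closure and the weak$^*$ closure of a set $A\subset X^*$ are written $\overline A$ and $\cl A$. The {\em density} of $X$ is the least cardinality of a dense subset, and $\kappa^+$ is the cardinal following $\kappa$. The space $X$ is {\em quasi-reflexive} if $\dim X^{**}/X<\infty$. This property passes to closed subspaces and quotients. The normal cone to a convex set $\Omega$ at $\ox\in\Omega$ is
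$$N(\ox;\Omega):=\{f\in X^*\mid \la f,x-\ox\ra\leq0\ \mbox{ for all }x\in\Omega\}.$$

A PCS is a finite intersection of closed half-spaces. Thus a GPCS containing $\ox$ has the form
$$Q=\{x\in\ox+L\mid \la a_i,x\ra\leq b_i,\ i=1,\ldots,p\},$$
where $L$ is a closed linear subspace, $a_i\in X^*$, and $b_i\in\R$. Its {\em lineality space} $E(Q):=L\cap\bigcap_i\ker a_i$ has finite codimension in $L$. Its {\em parallel subspace} $L(Q):=\spn(Q-Q)$ lies between $E(Q)$ and $L$. Hence $L(Q)$ is closed and may be used in place of $L$. By~\cite[Proposition~2.2]{lnty}, $Q$ is a PCS exactly when $L(Q)$ has finite codimension in $X$.

\begin{Definition}{\rm (See~\cite{ost01,ost11})} The {\bf\em weak$^*$ derived sets} of $A\subset X^*$ are given by $A^{(0)}:=A$,
$$A^{(1)}:=\bigcup_{n\geq1}\cl(A\cap nB),\qquad A^{(\alpha+1)}:=\big(A^{(\alpha)}\big)^{(1)},$$
and $A^{(\lambda)}:=\bigcup_{\alpha<\lambda}A^{(\alpha)}$ for limit ordinals $\lambda$. If $A$ is convex, its {\bf\em order} $\ord A$ is the least ordinal $\alpha$ with $A^{(\alpha+1)}=A^{(\alpha)}$.
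\end{Definition}

Derived sets of convex sets are convex, and those of linear subspaces are linear subspaces. By the Krein--\v Smulian theorem, $\ord A$ is also the least $\alpha$ with $A^{(\alpha)}=\cl A$. Since $\overline A\cap nB\subset\cl(A\cap(n+1)B)$, we have
\begin{equation}\label{normcl}
\overline A\subset A^{(1)}=\big(\overline A\big)^{(1)}.
\end{equation}
If $X$ is separable, then $B$ is weak$^*$ compact and metrizable, and $A^{(1)}$ is the weak$^*$ sequential closure of $A$.

The first lemma is standard; compare~\cite[Lemma~4]{ost11}.

\begin{Lemma}\label{transfer} Let $A\subset Y^*$ be convex and let $\alpha$ be an ordinal.
\begin{enumerate}
\item If $J\colon Y\to X$ is an isomorphic embedding, then $\big((J^*)^{-1}A\big)^{(\alpha)}=(J^*)^{-1}\big(A^{(\alpha)}\big)$.
\item If $q\colon X\to Y$ is a continuous linear surjection, then $(q^*A)^{(\alpha)}=q^*\big(A^{(\alpha)}\big)$.
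\end{enumerate}
In particular, $(J^*)^{-1}A$ and $q^*A$ have the same order as $A$.
\end{Lemma}
{\bf Proof.} By transfinite induction, it suffices to take $\alpha=1$. In (a), the inclusion ``$\subset$'' holds because $J^*$ is bounded and weak$^*$ continuous. Conversely, let $J^*f$ be the weak$^*$ limit of a bounded net $(a_i)$ in $A$. The Hahn--Banach theorem gives a bounded net $(f_i)$ with $J^*f_i=a_i$. A subnet converges weak$^*$ to some $g$, and $J^*g=J^*f$. Along this subnet, the elements $f_i+f-g$ of $(J^*)^{-1}A$ converge to $f$.

Assertion (b) holds because $q^*$ is a homeomorphism onto the weak$^*$ closed subspace $(\ker q)^\perp$ for both the norm and the weak$^*$ topologies. The orders agree since $J^*$ is surjective and $q^*$ is injective. $\h$

\begin{Lemma}\label{cone} Let $\Lambda\subset X^*$ be a linear subspace and let $C\subset X^*$ be a finitely generated convex cone. Then $(\Lambda+C)^{(\alpha)}=\Lambda^{(\alpha)}+C$ for every ordinal $\alpha$.
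\end{Lemma}
{\bf Proof.} Again we may take $\alpha=1$, and ``$\supset$'' is clear. Let $\pi\colon X^*\to X^*/\overline\Lambda$ be the quotient mapping. By Carath\'eodory's theorem, each $z\in\pi(C)$ is a nonnegative combination of linearly independent images of generators of $C$. There are finitely many such independent families. Hence there is $r>0$ such that each $z\in\pi(C)$ has a preimage $c\in C$ with $\|c\|\leq r\|z\|$.

Let a bounded net $(f_i)$ in $\Lambda+C$ converge weak$^*$ to $f$. We can now write $f_i=l_i+c_i$ with bounded nets $l_i\in\overline\Lambda$ and $c_i\in C$. Along a subnet, $c_i\to c\in C$. Then $f-c\in\Lambda^{(1)}$ by~\eqref{normcl}. $\h$

\begin{Definition} Let $Q_1,\ldots,Q_m$ be GPCS in $X$ with a common point $\ox$. The {\bf\em order of the intersection rule} for these sets at $\ox$ is
$$\ord(\ox;Q_1,\ldots,Q_m):=\ord\big(N(\ox;Q_1)+\cdots+N(\ox;Q_m)\big).$$
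For closed linear subspaces we omit $\ox$, so that $\ord(M_1,\ldots,M_m)=\ord(M_1^\perp+\cdots+M_m^\perp)$.
\end{Definition}

To explain the name, write $Q_j=P_j\cap(\ox+L_j)$, where $P_j$ is a PCS and $L_j=L(Q_j)$. Put
\begin{equation}\label{notation}
\Lambda:=\sum_jL_j^\perp,\qquad H:=\cl\Lambda=\Big(\bigcap_jL_j\Big)^\perp,\qquad C:=\sum_jN(\ox;P_j).
\end{equation}
The cone $C$ is generated by the finitely many active constraints and equals $N(\ox;\bigcap_jP_j)$. By~\cite[Lemma~3.1]{lnty}, $N(\ox;P\cap(\ox+L))=N(\ox;P)+L^\perp$ for every PCS $P\ni\ox$ and every closed linear subspace $L$. Together with Lemma~\ref{cone}, this gives
\begin{equation}\label{reduction}
N\Big(\ox;\bigcap_jQ_j\Big)=H+C,\qquad\Big(\sum_jN(\ox;Q_j)\Big)^{(\alpha)}=\Lambda^{(\alpha)}+C.
\end{equation}
Normal cones are weak$^*$ closed. Therefore, $\ord(\ox;Q_1,\ldots,Q_m)$ is the least $\alpha$ for which
\begin{equation}\label{rule}
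N\Big(\ox;\bigcap_jQ_j\Big)=\Big(\sum_jN(\ox;Q_j)\Big)^{(\alpha)},
\end{equation}
and we have
\begin{equation}\label{comparison}
\ord(\ox;Q_1,\ldots,Q_m)\leq\ord\Lambda=\ord(L_1,\ldots,L_m).
\end{equation}
Order zero means that the exact rule holds.

\begin{Proposition}\label{upper} Let $Q_1,\ldots,Q_m$ be GPCS containing $\ox$, and let $\alpha:=\ord(\ox;Q_1,\ldots,Q_m)$.
\begin{enumerate}
\item The ordinal $\alpha$ is not a limit ordinal of countable cofinality.
\item If $\kappa$ is an infinite cardinal and $L(Q_1)$ has density at most $\kappa$, then $\alpha<\kappa^+$.
\item If $L(Q_1)$ is quasi-reflexive, then $\alpha\leq1$. If it is reflexive, then $N(\ox;\bigcap_jQ_j)$ is the norm closure of $\sum_jN(\ox;Q_j)$. If it is finite-dimensional, then $\alpha=0$.
\end{enumerate}
\end{Proposition}
{\bf Proof.} We use the notation~\eqref{notation}.

(a) Suppose that $\alpha$ is the supremum of a strictly increasing sequence $(\alpha_n)$. By~\eqref{reduction} we have $H\subset\Lambda^{(\alpha)}+C$. With the finite-dimensional space $F:=H\cap\spn C$, it follows that $H$ is the union of the norm closed subspaces $\overline{\Lambda^{(\alpha_n)}}+F$. By the Baire theorem, one of them equals $H$. For this $n$, the subspace $\Lambda^{(\alpha_n+1)}$ has finite codimension in $H$ by~\eqref{normcl}. So the increasing sequence $\Lambda^{(\alpha_n+k)}$, $k=1,2,\ldots$, stabilizes. Then $\ord\Lambda<\alpha$, contrary to~\eqref{comparison}.

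(b) Let $J\colon L_1\to X$ be the inclusion and put $\Lambda_1:=J^*\Lambda$. Since $\Lambda\supset\ker J^*$, we have $\Lambda=(J^*)^{-1}\Lambda_1$, and so $\alpha\leq\ord\Lambda_1$ by Lemma~\ref{transfer}. The weak$^*$ topology of the unit ball of $L_1^*$ has a base of cardinality at most $\kappa$. The closed sets $K_\beta:=\cl(\Lambda_1^{(\beta)}\cap B)$ increase with $\beta$. Whenever $K_\beta\neq K_{\beta+1}$, some basic open set meets $K_{\beta+1}$ and misses $K_\beta$, and one basic set cannot serve two values of $\beta$. Hence $K_\beta=K_{\beta+1}$ for some $\beta<\kappa^+$. As $\Lambda_1^{(\beta+1)}=\bigcup_nnK_\beta$, we get $\ord\Lambda_1\leq\beta+1$.

(c) Let $q\colon L_1\to W$ be the quotient mapping by the common kernel of the elements of $\Lambda_1$. Then $\Lambda_1=q^*\Gamma$ for a weak$^*$ dense subspace $\Gamma\subset W^*$. The annihilator $\Gamma^\perp\subset W^{**}$ meets $W$ only at $0$. If $L_1$ is quasi-reflexive, so is $W$, and thus $\Gamma^\perp$ is finite-dimensional. Consequently, there is $c>0$ such that
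$$c\|w\|\leq{\rm dist}(w,\Gamma^\perp)=\sup\{\la\gamma,w\ra\mid\gamma\in\Gamma\cap B\}\quad\mbox{for all }w\in W.$$
The bipolar theorem yields $cB\subset\cl(\Gamma\cap B)$. So $\Gamma^{(1)}=W^*$, and $\alpha\leq1$ by Lemma~\ref{transfer}. If $L_1$ is reflexive, then $\Gamma^\perp=\{0\}$ and $\overline\Gamma=W^*$. As $J^*$ is open, this gives $\overline\Lambda=H$, and~\eqref{reduction} applies. If $\dim L_1<\infty$, then $\Gamma=W^*$ and $\alpha=0$. $\h$

\medskip
We shall also need the behavior of the order under direct sums.

\begin{Lemma}\label{split} Let $M_1,\ldots,M_m$ be closed linear subspaces of $X$, and let $R$ be a continuous linear projection on $X$ with $RM_j\subset M_j$ for all $j$. Then $\ord(M_1,\ldots,M_m)$ is the larger of the order of the subspaces $RM_j$ in $RX$ and the order of the subspaces $M_j\cap\ker R$ in $\ker R$.
\end{Lemma}
{\bf Proof.} Identify $X^*$ with $(RX)^*\times(\ker R)^*$. Since $M_j=RM_j\oplus(M_j\cap\ker R)$, the sum of the $M_j^\perp$ is the product $\Lambda'\times\Lambda''$ of the corresponding sums in the two factors. By induction, $(\Lambda'\times\Lambda'')^{(\alpha)}=(\Lambda')^{(\alpha)}\times(\Lambda'')^{(\alpha)}$ for all $\alpha$. $\h$

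\section{Generalized Polyhedral Convex Sets with a Prescribed Order}\label{Sect_3}

In this section we show that (a) and (b) of Proposition~\ref{upper} are the only general restrictions on the order. The construction was suggested by the higher prolongations of topological dynamics~\cite{auslander}, where the transitive hull and the closure of a relation are taken alternately.

Fix an ordinal $\alpha\geq0$ and an integer $m\geq2$. Using ordinal arithmetic, put
$$\theta:=\omega^{1+\alpha},\qquad K:=[0,\theta],\qquad X:=C(K),$$
where $K$ has the order topology. This compact space is scattered, so $X^*=\ell_1(K)$. We regard the elements of $X^*$ as atomic measures and write $e_\xi$ for the unit mass at $\xi$.

Each $\xi<\theta$ is uniquely of the form $\lambda+n$, where $\lambda$ is zero or a limit ordinal and $n<\omega$. We call $\{\xi,\xi+1\}$ an {\em edge} and give it the {\em color} $j\in\{1,\ldots,m\}$ with $j\equiv n\pmod m$. Define the closed linear subspaces
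\begin{equation}\label{Mj}
M_j:=\{x\in C(K)\mid x(\xi)=x(\xi+1)\ \mbox{ for every edge }\{\xi,\xi+1\}\mbox{ of color }j\}.
\end{equation}

\begin{Theorem}\label{ordinal} The subspaces~\eqref{Mj} have the following properties.
\begin{enumerate}
\item For each nonempty proper subset $I$ of $\{1,\ldots,m\}$, the space $M_I:=\bigcap_{j\in I}M_j$ is the range of a projection of norm one. Every $\mu\in M_I^\perp$ can be written as $\sum_{j\in I}\mu_j$ with $\mu_j\in M_j^\perp$ and $\sum_{j\in I}\|\mu_j\|\leq2m\|\mu\|$.
\item We have $\ord(M_1,\ldots,M_m)=\alpha+1$. The functional $e_0-e_\theta$ is normal to $\bigcap_jM_j$, and its distance from $(\sum_jM_j^\perp)^{(\alpha)}$ equals its norm.
\end{enumerate}
\end{Theorem}
{\bf Proof.} (a) Consider the graph on $K$ formed by the edges with colors in $I$. One color is missing, so its components are intervals of at most $m$ points. Let $r(\xi)$ be the least point of the component of $\xi$. The mapping $r$ fixes the limit ordinals and satisfies $r(\xi)\leq\xi\leq r(\xi)+m$. If $\lambda$ is a limit ordinal and $\eta<\lambda$, then $r$ maps $(\eta+m,\lambda]$ into $(\eta,\lambda]$. Hence $r$ is continuous, and $x\mapsto x\circ r$ is a projection of norm one onto $M_I$.

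The kernel of the adjoint projection is $M_I^\perp$. It consists of the measures that give mass zero to every component. For such a measure $\mu$ we have
$$\mu=\sum_\xi c_\xi(e_\xi-e_{\xi+1}),\qquad c_\xi:=\mu([r(\xi),\xi]),\qquad\sum_\xi|c_\xi|\leq m\|\mu\|,$$
where the sums run over the edges with colors in $I$. Grouping the terms by color proves (a).

(b) Put $\Lambda:=\sum_jM_j^\perp$. For $1\leq\beta\leq1+\alpha$, the ordinal $\theta$ is a multiple of $\omega^\beta$. Thus $K$ is partitioned into the singleton $\{\theta\}$ and the intervals $[\omega^\beta\gamma,\omega^\beta(\gamma+1))$ contained in $[0,\theta)$. Call these sets {\em $\beta$-blocks}, and define
$$V_\beta:=\{\mu\in\ell_1(K)\mid\mu(D)=0\ \mbox{ for every $\beta$-block }D\}.$$
The space $V_\beta$ is the norm closed span of the differences $e_\xi-e_\eta$ with $\xi,\eta$ in a common $\beta$-block. It increases with $\beta$.

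{\em Step 1: If $1\leq\beta<1+\alpha$, then $V_{\beta+1}\subset\overline{V_\beta^{(1)}}$.} Take a $(\beta+1)$-block $D=[\lambda,\lambda+\omega^{\beta+1})$ and put $\lambda_i:=\lambda+\omega^\beta i$ for $i<\omega$. Then $D$ is the union of the $\beta$-blocks $[\lambda_i,\lambda_{i+1})$. As $\eta$ increases to the limit ordinal $\lambda_{i+1}$, the elements $e_{\lambda_i}-e_\eta$ of $V_\beta\cap2B$ converge weak$^*$ to $e_{\lambda_i}-e_{\lambda_{i+1}}$. The linear space $V_\beta^{(1)}$ contains these limits and also $V_\beta$. Hence it contains $e_\xi-e_\eta$ for all $\xi,\eta\in D$.

{\em Step 2: If $1\leq\beta<1+\alpha$, then $V_\beta^{(1)}\subset V_{\beta+1}$.} Let $\mu\in\cl(V_\beta\cap nB)$, and let $D$ and $\lambda_i$ be as in Step~1. The intervals $[0,\lambda_i]$ are open and closed, so the functions
$$x_k:=\frac1k\sum_{i=k+1}^{2k}{\bf 1}_{[0,\lambda_i]},\qquad k=1,2,\ldots,$$
are continuous. Each $[0,\lambda_i)$ is a union of $\beta$-blocks. Therefore, every $\nu\in V_\beta\cap nB$ satisfies
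$$|\la\nu,x_k\ra|=\frac1k\Big|\sum_{i=k+1}^{2k}\nu(\{\lambda_i\})\Big|\leq\frac nk.$$
It follows that $|\la\mu,x_k\ra|\leq n/k$. The functions $x_k$ take values in $[0,1]$ and converge pointwise to the characteristic function of $[0,\lambda)\cup D$. By dominated convergence,
$$\mu([0,\lambda))+\mu(D)=0.$$
If $\mu$ gives mass zero to all $(\beta+1)$-blocks preceding $D$, then $\mu([0,\lambda))=0$ by absolute summability, and so $\mu(D)=0$. By transfinite induction, $\mu$ gives mass zero to every $(\beta+1)$-block in $[0,\theta)$. Testing with the constant function shows that $\mu(K)=0$. Thus $\mu(\{\theta\})=0$ as well, and $\mu\in V_{\beta+1}$.

{\em Step 3: We have}
\begin{equation}\label{levels}
\overline{\Lambda^{(\beta)}}=V_{1+\beta}\quad\mbox{for all }0\leq\beta\leq\alpha.
\end{equation}
Every edge lies in a $1$-block, so the description of $M_j^\perp$ in the proof of (a) gives $\Lambda\subset V_1$. Also, $\Lambda$ contains $e_\xi-e_{\xi+1}$ for every $\xi<\theta$. This proves~\eqref{levels} for $\beta=0$. If~\eqref{levels} holds for some $\beta<\alpha$, then $\Lambda^{(\beta+1)}=V_{1+\beta}^{(1)}$ by~\eqref{normcl}, and Steps~1 and~2 give~\eqref{levels} for $\beta+1$.

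Now let $\beta\leq\alpha$ be a limit ordinal, so that $1+\beta=\beta$. Two distinct points of a $\beta$-block have the form $\omega^\beta\gamma+\rho$ and $\omega^\beta\gamma+\rho'$, where $\rho,\rho'<\omega^{1+\beta'}$ for some $\beta'<\beta$. They then lie in a common $(1+\beta')$-block. Hence $V_\beta$ is the norm closure of $\bigcup_{\beta'<\beta}V_{1+\beta'}$, which completes the induction.

{\em Step 4.} The only $(1+\alpha)$-blocks are $[0,\theta)$ and $\{\theta\}$. For $\nu\in V_{1+\alpha}$, the measure $e_0-e_\theta-\nu$ gives them the masses $1$ and $-1$, so its norm is at least $2$. By~\eqref{levels}, the distance from $e_0-e_\theta$ to $\Lambda^{(\alpha)}$ is therefore $2$.

On the other hand, $e_0-e_\theta$ is the weak$^*$ limit of $e_0-e_\eta\in V_{1+\alpha}$ as $\eta$ increases to $\theta$. Thus $\Lambda^{(\alpha+1)}=V_{1+\alpha}^{(1)}$ contains
$$V_{1+\alpha}+\R(e_0-e_\theta)=\{\mu\mid\mu(K)=0\}.$$
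This hyperplane is weak$^*$ closed and contains $\Lambda$. It consequently equals both $\Lambda^{(\alpha+1)}$ and $\cl\Lambda=(\bigcap_jM_j)^\perp$, and (b) follows. $\h$

\medskip
We can now give the full list of orders.

\begin{Theorem}\label{spectrum} Let $\kappa$ be an infinite cardinal, let $m\geq2$, and let $X$ be a Banach space of density $\kappa$ containing an isomorphic copy of $\ell_1(\kappa)$. The following properties of an ordinal $\alpha$ are equivalent.
\begin{enumerate}
\item It is the order of the intersection rule for $m$ GPCS at a common point in some Banach space of density at most $\kappa$.
\item It is less than $\kappa^+$ and is not a limit ordinal of countable cofinality.
\item There are closed linear subspaces $M_1,\ldots,M_m$ of $X$ such that $\ord(M_1,\ldots,M_m)=\alpha$ and every nonempty proper subfamily has order zero.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{upper}. Assume (b). For $\alpha=0$, take $M_j=X$. For $\alpha>0$, we first find subspaces as in (c) in some space $Y$ of density at most $\kappa$.

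For $\beta<\kappa^+$, let $M_{1,\beta},\ldots,M_{m,\beta}$ be the subspaces of $Y_\beta:=C([0,\omega^{1+\beta}])$ given by Theorem~\ref{ordinal}. The density of $Y_\beta$ is at most $\max\{\aleph_0,|\beta|\}\leq\kappa$. If $\alpha=\beta+1$, these subspaces are the required ones.

Suppose next that $\alpha$ is a limit ordinal of uncountable cofinality. Let $Y$ be the $c_0$-sum of the spaces $Y_\beta$, $\beta<\alpha$, and let $M_j$ be the $c_0$-sum of the $M_{j,\beta}$. Then $Y$ has density at most $\kappa$, and $Y^*$ is the $\ell_1$-sum of the $Y_\beta^*$. The bound $2m$ in Theorem~\ref{ordinal}(a) does not depend on $\beta$. Decomposing each coordinate therefore shows that proper subfamilies have order zero.

Put $\Lambda:=\sum_jM_j^\perp$. Lemma~\ref{split}, applied to the coordinate projections, gives $\ord\Lambda\geq\beta+1$ for all $\beta<\alpha$. For the opposite estimate, take $f=(f_\beta)\in(\bigcap_jM_j)^\perp$. Its support is countable, and so is contained in $[0,\gamma)$ for some $\gamma<\alpha$. Each $f_\beta$ annihilates $\bigcap_jM_{j,\beta}$ and hence, viewed in $Y^*$, belongs to $\Lambda^{(\beta+1)}$. Thus
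$$f\in\overline{\Lambda^{(\gamma)}}\subset\Lambda^{(\gamma+1)}\subset\Lambda^{(\alpha)}.$$
This shows that $\ord\Lambda=\alpha$.

Finally, choose a continuous linear surjection $q\colon\ell_1(\kappa)\to Y$ and an isomorphic embedding $J\colon\ell_1(\kappa)\to X$. The closed subspaces $M_j':=J(q^{-1}M_j)$ of $X$ satisfy
$$\sum_{j\in I}(M_j')^\perp=(J^*)^{-1}q^*\Big(\sum_{j\in I}M_j^\perp\Big)$$
for every nonempty $I\subset\{1,\ldots,m\}$. By Lemma~\ref{transfer}, all the orders are preserved. $\h$

\begin{Example}{\rm The spaces $\ell_\infty$ and $L_\infty[0,1]$ have density $\mathfrak c=2^{\aleph_0}$ and contain $\ell_1(\mathfrak c)$. So the orders of pairs of GPCS in these spaces are the ordinals below $\mathfrak c^+$ that are not limit ordinals of countable cofinality. In particular,~\eqref{rule} can fail in $L_\infty[0,1]$ for two closed linear subspaces and $\alpha=\omega_1$.}
\end{Example}

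\section{Intersection Rules for a Given Set and for a Given Space}\label{Sect_4}

A PCS satisfies~\eqref{exact} together with every GPCS. We now ask what can be guaranteed for a GPCS $Q$ that is not a PCS. The second set will be obtained by tilting a subspace of $E(Q)$ with a small nuclear operator, a device familiar from the theory of quasicomplements; see~\cite[Chapter~5]{hmvz} for that theory.

\begin{Lemma}\label{tilt} Let $Q\subset X$ be a GPCS that is not a PCS, and let $\ox\in Q$. Let $Y$ be a closed linear subspace of $E(Q)$, and let $\Gamma$ be the linear span of a sequence $(\gamma_n)$ in $Y^*$. Then there is an isomorphic embedding $J\colon Y\to X$ such that $Q':=\ox+J(Y)$ satisfies
\begin{equation}\label{pullback}
N(\ox;Q)+N(\ox;Q')=(J^*)^{-1}A,
\end{equation}
where $A$ is a convex cone contained in the range of a compact operator and $\Gamma\subset A\subset\overline\Gamma$. In particular, $\ord(\ox;Q,Q')=\ord A$ and $A^{(\beta)}=\Gamma^{(\beta)}$ for all $\beta\geq1$.
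\end{Lemma}
{\bf Proof.} Since $X/L(Q)$ is infinite-dimensional, there are biorthogonal sequences $z_n\in X$ and $g_n\in L(Q)^\perp$. Choose $\varepsilon_n>0$ with $\sum_n\varepsilon_n\|\gamma_n\|\|z_n\|<1$, and define
$$Ty:=\sum_n\varepsilon_n\la\gamma_n,y\ra z_n,\qquad Jy:=y+Ty\qquad\mbox{for }y\in Y.$$
Then $T$ is compact and $J$ is an isomorphic embedding. As $N(\ox;Q')=\ker J^*$, formula~\eqref{pullback} holds with $A:=J^*N(\ox;Q)$. Each $g\in N(\ox;Q)$ vanishes on $E(Q)$, so
$$J^*g=T^*g=\sum_n\varepsilon_n\la g,z_n\ra\gamma_n\in\overline\Gamma.$$
Moreover, $N(\ox;Q)$ contains the span of the $g_n$, and $J^*g_n=\varepsilon_n\gamma_n$. Thus $\Gamma\subset A$. The last assertions follow from Lemma~\ref{transfer} and~\eqref{normcl}. $\h$

\medskip
It is known that a non-quasi-reflexive space has a separable non-quasi-reflexive subspace; see Davis and Johnson~\cite{dj}. We also need the subspace to have infinite codimension, so we include a proof by the usual interlacing argument.

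\begin{Lemma}\label{separable} If $X$ is not quasi-reflexive, then it has a separable closed linear subspace of infinite codimension that is not quasi-reflexive.
\end{Lemma}
{\bf Proof.} Since $\dim X^{**}/X=\infty$, there are biorthogonal sequences $u_n\in X^{**}$ and $\Phi_n\in X^{***}$ with every $\Phi_n$ vanishing on $X$. Fix positive integers $j(n)\leq n$ that take each value infinitely often. Recall Helly's lemma: an element $u$ of a bidual agrees, on any finitely many given functionals, with an element of the original space of norm at most $\|u\|+1$. At stage $n=1,2,\ldots$ we do the following.
\begin{enumerate}[label={\rm(\roman*)}]
\item Add an element of $X$ to $u_n$ so that $u_n$ vanishes on the linearly independent functionals $h_1,\ldots,h_{n-1}$ already chosen. This preserves biorthogonality.
\item Choose $x_n\in X$ with $\|x_n\|\leq\|u_{j(n)}\|+1$ that agrees with $u_{j(n)}$ on $f_k,h_k$ for $k<n$.
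\item Choose $f_n\in X^*$ with $\|f_n\|\leq\|\Phi_{j(n)}\|+1$ that agrees with $\Phi_{j(n)}$ on $x_k,u_k$ for $k\leq n$.
\item Choose $h_n\in X^*\setminus\spn\{h_1,\ldots,h_{n-1}\}$ that vanishes on $x_k,u_k$ for $k\leq n$.
\end{enumerate}
Every $h_k$ vanishes on all $u_n$, and hence on all $x_n$. So the closed span $Y$ of the $x_n$ has infinite codimension.

Let $v_i\in Y^{**}\subset X^{**}$ be a weak$^*$ cluster point of the bounded sequence $(x_n)_{j(n)=i}$. By (ii) and (iii), $\la v_i,f_k\ra=\la u_i,f_k\ra=\la\Phi_{j(k)},u_i\ra$ for $k\geq i$. Suppose that $y:=\sum_{i\leq p}c_iv_i$ belongs to $Y$, and fix $i\leq p$. Then $\la f_k,y\ra=c_i$ for all $k\geq p$ with $j(k)=i$. The sequence $(f_k)_{j(k)=i}$ is bounded and eventually vanishes at each $x_n$, so it tends to zero at every point of $Y$. Thus $c_i=0$. The $v_i$ are therefore linearly independent modulo $Y$. $\h$

\medskip
The next result is due to Ostrovskii~\cite{ost87}; see also~\cite[Theorem~2.3]{ost01}.

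\begin{Theorem}\label{Ost} If $Y$ is separable and not quasi-reflexive, then for every countable ordinal $\alpha$ there is a linear subspace $\Gamma_1\subset Y^*$ with $\Gamma_1^{(\alpha)}\neq\Gamma_1^{(\alpha+1)}=Y^*$.
\end{Theorem}

In what follows, $\mathcal S$ denotes the set consisting of $0$ and all countable successor ordinals.

\begin{Theorem}\label{fixed} Let $Q\subset X$ be a GPCS that is not a PCS, and let $\ox\in Q$. Denote by $\mathcal O(\ox;Q)$ the set of the ordinals $\ord(\ox;Q,Q')$, where $Q'$ runs over all GPCS containing $\ox$.
\begin{enumerate}
\item If $L(Q)$ is finite-dimensional, then $\mathcal O(\ox;Q)=\{0\}$.
\item If $L(Q)$ is infinite-dimensional and quasi-reflexive, then $\mathcal O(\ox;Q)=\{0,1\}$.
\item If $L(Q)$ is not quasi-reflexive, then every ordinal in $\mathcal S$ is attained with a closed affine subspace $Q'$. If $L(Q)$ is also separable, then $\mathcal O(\ox;Q)=\mathcal S$.
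\item The equality $N(\ox;Q\cap Q')=\overline{N(\ox;Q)+N(\ox;Q')}$ holds for all GPCS $Q'\ni\ox$ if and only if $L(Q)$ is reflexive.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Proposition~\ref{upper} gives all the upper bounds and the sufficiency in (d). The choice $Q'=X$ has order zero. Since $E(Q)$ has finite codimension in $L(Q)$, it is infinite-dimensional, nonreflexive, or non-quasi-reflexive whenever $L(Q)$ is. We apply Lemma~\ref{tilt} three times.

First, let $L(Q)$ be infinite-dimensional. Take a separable infinite-dimensional closed subspace $Y\subset E(Q)$ and a sequence $(\gamma_n)$ that is weak$^*$ dense in the unit ball of $Y^*$. Then $A^{(1)}=Y^*$. A compact operator cannot map onto $Y^*$, so $A\neq Y^*$. Thus the order one is attained.

Second, let $L(Q)$ be non-quasi-reflexive and let $1\leq\alpha<\omega_1$. By Lemma~\ref{separable}, there is a separable non-quasi-reflexive closed subspace $Y\subset E(Q)$. Take $\Gamma_1$ from Theorem~\ref{Ost}. We must replace it by the span of a sequence. Derived sets in $Y^*$ are formed by limits of bounded sequences. By transfinite induction, each element of $\Gamma_1^{(\beta)}$ therefore belongs to $Z^{(\beta)}$ for some countable set $Z\subset\Gamma_1$. Let $D$ be a countable weak$^*$ dense subset of $\Gamma_1^{(\alpha)}\cap B$. We obtain a countably generated subspace $\Gamma\subset\Gamma_1$ with $D\subset\Gamma^{(\alpha)}$. Then
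$$\Gamma^{(\alpha)}\subset\Gamma_1^{(\alpha)}\neq Y^*,\qquad\Gamma^{(\alpha+1)}\supset\bigcup_nn\cl D=\Gamma_1^{(\alpha+1)}=Y^*.$$
Lemma~\ref{tilt} now gives $Q'$ with $\ord(\ox;Q,Q')=\alpha+1$.

Third, let $L(Q)$ be nonreflexive. By the Eberlein--\v Smulian theorem, $E(Q)$ has a separable nonreflexive closed subspace $Y$. Pick $u\in Y^{**}\setminus Y$. The hyperplane $\ker u$ is norm closed and weak$^*$ dense in $Y^*$. Choose $(\gamma_n)$ weak$^*$ dense in $B\cap\ker u$. Then $A\subset\ker u$ and $\cl A=Y^*$. By~\eqref{rule},~\eqref{pullback}, and Lemma~\ref{transfer}, we have $N(\ox;Q\cap Q')=X^*$. However, $N(\ox;Q)+N(\ox;Q')$ lies in the proper norm closed subspace $(J^*)^{-1}(\ker u)$. This proves the necessity in (d). $\h$

\medskip
Let $\mathcal O(X)$ be the set of the orders of all pairs of GPCS in $X$ at their common points. We compute it for the following class of spaces.

\begin{Definition} A Banach space $X$ is {\bf\em weakly Lindel\"of determined} (WLD) if it has a subset $G$ with dense linear span such that each $f\in X^*$ is nonzero at only countably many points of $G$.
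\end{Definition}

We use three known facts; see~\cite[Chapter~5]{hmvz}. Weakly compactly generated spaces are WLD. Closed subspaces of WLD spaces are WLD. In the dual of a WLD space, each point in the weak$^*$ closure of a bounded set is the weak$^*$ limit of a sequence from that set.

\begin{Theorem}\label{space} Let $X$ be a Banach space.
\begin{enumerate}
\item If $\dim X<\infty$, then $\mathcal O(X)=\{0\}$. If $X$ is infinite-dimensional and quasi-reflexive, then $\mathcal O(X)=\{0,1\}$. In all other cases, $\mathcal O(X)\supset\mathcal S$.
\item Let $X$ be WLD and not quasi-reflexive. If $X$ is the direct sum of a separable closed subspace and a quasi-reflexive closed subspace, then $\mathcal O(X)=\mathcal S$. Otherwise, $\mathcal O(X)=\mathcal S\cup\{\omega_1\}$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} (a) The upper bounds are in Proposition~\ref{upper}. For the lower bounds, apply Theorem~\ref{fixed} to a closed subspace $Q$ of infinite dimension and infinite codimension. If $X$ is not quasi-reflexive, take $Q$ from Lemma~\ref{separable}.

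(b) For $\Lambda\subset X^*$, any sequence in $\Lambda^{(\omega_1)}$ lies in $\Lambda^{(\beta)}$ for some $\beta<\omega_1$. The third fact above therefore gives $\Lambda^{(\omega_1+1)}=\Lambda^{(\omega_1)}$. By part (a) and Proposition~\ref{upper}(a),
$$\mathcal S\subset\mathcal O(X)\subset\mathcal S\cup\{\omega_1\}.$$

To decide whether $\omega_1$ occurs, we recall the standard construction of projections. Let $G$ be as in the definition and let $Z$ be a separable subspace. Choose a countable set $G_0\subset G$ whose closed span contains $Z$. Given $G_n$, choose countably many functionals of norm one that compute the norm on $\spn G_n$. Form $G_{n+1}$ by adding all points of $G$ at which one of them is nonzero. With $G':=\bigcup_nG_n$, we have $\|y\|\leq\|y+z\|$ for all $y\in\spn G'$ and $z\in\spn(G\setminus G')$. Hence there is a continuous projection $R$ on $X$ such that
\begin{equation}\label{proj}
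RX\mbox{ is separable},\qquad Z\subset RX,\qquad Rg\in\{0,g\}\ \mbox{ for all }g\in G.
\end{equation}

Suppose that $X=Z\oplus W$ with $Z$ separable and $W$ quasi-reflexive. Let $L_1,L_2$ be closed linear subspaces. They are WLD, so we may enlarge $G$ to make the span of $G\cap L_j$ dense in $L_j$ for $j=1,2$. The projection in~\eqref{proj} then leaves both subspaces invariant. Its kernel is isomorphic to $X/RX$, which is a quotient of $X/Z$ and hence quasi-reflexive. By Lemma~\ref{split} and Proposition~\ref{upper}, $\ord(L_1,L_2)$ is countable. Thus $\omega_1\notin\mathcal O(X)$ by~\eqref{comparison}.

Suppose now that $X$ has no such decomposition. Then no projection with separable range has a quasi-reflexive kernel. Fix $G$. Using~\eqref{proj} and Lemma~\ref{separable}, choose recursively projections $R_\beta$, $\beta<\omega_1$, with increasing separable ranges, such that $R_{\beta+1}X$ contains a non-quasi-reflexive closed subspace of $\ker R_\beta$. Evaluation on $G$ shows that the operators $U_\beta:=R_{\beta+1}-R_\beta$ are projections with $U_\beta U_\gamma=0$ for $\beta\neq\gamma$.

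The space $U_\beta X$ is not quasi-reflexive. By Lemma~\ref{separable} and Theorem~\ref{fixed}(c), it contains a pair of closed linear subspaces $M_{1,\beta},M_{2,\beta}$ of order $\beta+1$. Let $M_j$ be the closed span of $\bigcup_\beta M_{j,\beta}$. Then $U_\beta M_j=M_{j,\beta}\subset M_j$. Lemma~\ref{split} yields $\ord(M_1,M_2)\geq\beta+1$ for all $\beta<\omega_1$, so this order is $\omega_1$. $\h$

\begin{Example}{\rm We have $\mathcal O(X)=\{0,1\}$ for $\ell_2$ and for the James space, and $\mathcal O(X)=\mathcal S$ for $c_0$, $\ell_1$, $C[0,1]$, and $L_1[0,1]$. The space $c_0(\omega_1)$ is WLD, and its quotient by any separable closed subspace maps onto $c_0$. Hence $\mathcal O(c_0(\omega_1))=\mathcal S\cup\{\omega_1\}$.}
\end{Example}

\section{Generalized Differentiation for Set-Valued Mappings and Optimal Value Functions}\label{Sect_5}

We finally show that the same lower bounds apply to the calculus of~\cite{lnty}. A function or a set-valued mapping is {\em generalized polyhedral convex} if its epigraph or its graph, respectively, is a GPCS. The coderivative of a mapping $F\colon X\tto Y$ with convex graph is given by
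$$D^*F(\ox,\bar y)(v^*):=\{u^*\in X^*\mid(u^*,-v^*)\in N((\ox,\bar y);{\rm gph}\,F)\}.$$
Taking all base points at the origin and omitting them, consider the formulas
\begin{align}
\partial(f_1+f_2)&=\partial f_1+\partial f_2,\label{c1}\\
D^*(F_1+F_2)(v^*)&=D^*F_1(v^*)+D^*F_2(v^*),\label{c2}\\
D^*(G\circ F)(w^*)&=D^*F\big(D^*G(w^*)\big),\label{c3}\\
N(0;F^{-1}(\Theta))&=D^*F\big(N(0;\Theta)\big),\label{c4}\\
\partial\mu&=\bigcup_{(u^*,v^*)\in\partial\varphi}\big[u^*+D^*F(v^*)\big].\label{c5}
\end{align}
In the last formula, $\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\}$, and $y=0$ is a minimizer for $x=0$. When one of the two data is polyhedral convex and the other is generalized polyhedral convex, these are Corollary~3.9 and Theorems~3.7, 3.10, 3.12, and~4.1 of~\cite{lnty}.

\begin{Corollary}\label{calculus} Suppose that either $X$ and $\alpha$ satisfy the hypotheses and condition {\rm(b)} of Theorem~\ref{spectrum}, or $X$ is not quasi-reflexive and $\alpha\in\mathcal S$. For each of~\eqref{c1}--\eqref{c5} there are generalized polyhedral convex data, on $X$ and suitable auxiliary Banach spaces, such that the left-hand side is the $\beta$th weak$^*$ derived set of the right-hand side if and only if $\beta\geq\alpha$. In~\eqref{c3} and~\eqref{c4}, the mapping $F$ can be a continuous linear operator.
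\end{Corollary}
{\bf Proof.} By Theorem~\ref{spectrum}, or by Lemma~\ref{separable} and Theorem~\ref{fixed}(c), there are closed linear subspaces $M_1,M_2\subset X$ with $\ord(M_1,M_2)=\alpha$. It suffices to make the left-hand side equal to $(M_1\cap M_2)^\perp$ and the right-hand side equal to $M_1^\perp+M_2^\perp$.

For a closed linear subspace $M$, let $\delta(\cdot;M)$ be its indicator function, and let $\Delta_M$ be the mapping into $\R$ with graph $M\times\{0\}$. The subdifferential of the former and every value of the coderivative of the latter are equal to $M^\perp$. So we may take $f_j:=\delta(\cdot;M_j)$ in~\eqref{c1} and $F_j:=\Delta_{M_j}$ in~\eqref{c2}.

For~\eqref{c3} and~\eqref{c4}, let $Y:=(X/M_1)\times(X/M_2)$, $F(x):=(x+M_1,x+M_2)$, $\Theta:=\{0\}\subset Y$, and $G:=\Delta_\Theta$. Then $F^{-1}(\Theta)=M_1\cap M_2$ and $G\circ F=\Delta_{M_1\cap M_2}$. Both right-hand sides equal $F^*(Y^*)=M_1^\perp+M_2^\perp$.

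For~\eqref{c5}, let $\varphi(x,y):=\delta(x;M_1)$ on $X\times\R$ and $F:=\Delta_{M_2}$. Then $\mu=\delta(\cdot;M_1\cap M_2)$ and $\partial\varphi=M_1^\perp\times\{0\}$, which gives the required sets. $\h$

\begin{Remark}{\rm The general sum rules without qualification conditions in~\cite{hp,thibault} combine weak$^*$ limits with $\varepsilon$-subgradients or with subgradients at nearby points. Neither device reduces the orders obtained in Corollary~\ref{calculus} for~\eqref{c1}. Indeed, for a closed linear subspace $M$, the $\varepsilon$-subdifferential of $\delta(\cdot;M)$ equals $M^\perp$ at every point of $M$ and for every $\varepsilon\geq0$. So there is no ordinal $\alpha$ such that $\alpha$ rounds of bounded weak$^*$ limits can replace the unrestricted limits in those rules in all Banach spaces, even for generalized polyhedral convex functions.}
\end{Remark}

\end{document}
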